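\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Superlinear convergence of Gauss-Newton methods for variational problems of PDEs without semiregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network discretization turns an elliptic equation into a nonconvex minimization problem, for which Gauss-Newton iterations are among the most accurate solvers. The convergence theorem of Hao, Hong and Jin requires a semiregular zero of the gradient. This condition fails when two neurons share the work of one, and their iteration can then stall.

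In this paper, we show that alternating the step lengths 1 and 2 gives superlinear convergence at such zeros, down to the level of the approximation error. We first prove this locally for general parametrizations, under a condition that allows split neurons. For shallow ReLU$^k$ networks with $k\ge3$, a constrained step removes all regularity conditions on the zero. If the solution lies within a sufficiently small distance $\tau$ of a fixed network, the error is $O(\tau)$ after $O(\log\log(1/\tau))$ steps, with constants independent of the trained width. Random initialization suffices once the width exceeds a threshold independent of $\tau$. A sampled variant is also analyzed.
\end{abstract}

\section{Introduction}
Neural networks are now widely used as trial functions for partial differential equations. They are trained by minimizing either an energy \cite{EY} or a collocation residual \cite{RPK}. In both formulations, Gauss-Newton iterations reach accuracies that gradient methods rarely attain \cite{HHJ,MZ}. To fix ideas, consider
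\begin{equation}\label{pde}
-\Delta v+v=f\quad\text{in }\Omega,\qquad \partial_n v=0\quad\text{on }\partial\Omega .
\end{equation}
For a network $u(\theta)$ with parameters $\theta$, the variational loss is
\[
L(\theta)=\int_\Omega \tfrac12|\nabla u(\theta)|^2+\tfrac12u(\theta)^2-fu(\theta)\,dx .
\]
The main theorem of Hao, Hong and Jin \cite[Theorem 1]{HHJ} concerns the iteration
\begin{equation}\label{HHJ}
\theta\mapsto \cG_r(\theta)=\theta-J_r(\theta)^\dagger\nabla L(\theta),
\end{equation}
where $J_r$ is the rank-$r$ truncation of the Gauss-Newton matrix. It assumes a \emph{semiregular} zero $\theta^*$ of $\nabla L$: the nearby zeros form a manifold whose dimension is the nullity of the Hessian. If the approximation error $\epsilon$ is small, the iterates converge locally, first quadratically and then linearly with a coefficient of order $\epsilon$.

Semiregularity is a serious restriction when a network has more neurons than it needs. Moving two coinciding neurons a distance $\delta$ apart changes the network by only $O(\delta^2)$, so the loss grows quartically. The existing results fall into three groups.
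\begin{itemize}
\item \textbf{Regular zeros or infinite width.} The analyses in \cite{Zeng,BGS,ZWY} assume semiregularity, a Lipschitz error bound or a nondegenerate Jacobian. The superlinear results discussed in \cite{LW} need an error bound with exponent above $1/2$, which fails under quartic growth. Global convergence is studied in the overparameterized limit in \cite{RSS}.
\item \textbf{Linear or slower rates at singular zeros.} Linear or nearly linear rates are known for adaptive gradient steps \cite{DDJ,WCF} and Levenberg-Marquardt steps \cite{DJL}. For arbitrarily many neurons, Chizat \cite{Chizat} proves a linear rate for a fixed $\ell^1$ penalty under a nondegeneracy assumption, and this rate is lost as the penalty vanishes. Zhou and Ge \cite{ZG} let the penalty vanish and reach accuracy $\tau$ in $\mathrm{poly}(1/\tau)$ steps for ReLU networks with Gaussian inputs.
\item \textbf{Removal of the singularity.} Quadratic convergence can be recovered by passing to a regular problem. Deflation \cite{HW13} does so with higher derivatives. Hnatiuk and Walter \cite{HW25} do so by merging neurons, for a fixed penalty and a nondegenerate dual solution.
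\end{itemize}

We prove superlinear convergence for the singular problem itself, using only the gradient and the Gauss-Newton matrix. In each of our theorems, the error after $l$ pairs of steps is at most
\[
C\max\{\lambda_0^{q^l},\tau\},\qquad \lambda_0<1<q,
\]
where $\tau\ge\epsilon$ is the requested tolerance.
\begin{itemize}
\item Theorem \ref{thm1} treats general parametrizations and uses only truncated pseudo-inverses. It covers exact semiregular zeros and, under a linear independence condition, split neurons in the last hidden layer of a deep network.
\item Theorem \ref{thm2}, the main result, treats shallow ReLU$^k$ networks. It allows any number of repeated, cancelling or superfluous neurons and assumes no nondegeneracy. Its constants do not depend on the width. Each reference neuron needs one nearby initial neuron, and the other initial parameters are arbitrary.
\item Theorem \ref{thm3} gives the same rate for $k\ge5$ with random collocation points, whose number does not depend on the width.
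\end{itemize}
Corollary \ref{cor} then recovers the final linear phase of \cite{HHJ}. As in \cite{HHJ}, $\epsilon$ must be small relative to constants of the reference network.

Several ingredients have earlier sources. Doubling a Newton step at a double root goes back to Schr\"oder. It was developed for isolated singular roots of systems, with starting points in restricted regions, in \cite{KS,Griewank}. Dual certificates come from super-resolution \cite{CFG,DP} and are used for shallow networks in \cite{ZG,LSZ}. Conic coordinates and cluster moments are used in \cite{Chizat}, and a convex starting step followed by a decreasing penalty in \cite{ZG}. Our constrained step combines the linearization of continuous basis pursuit \cite{ETS} with the kinetic energy of \cite{BB}. The main new estimate is Lemma \ref{key}: a certificate with a prescribed Hessian forces this step to move the neurons halfway to their limits, however many there are.

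The paper proceeds as follows. Section \ref{setup} fixes the setting, and Section \ref{methods} defines the iterations. Section \ref{zeros} gives the conditions that replace semiregularity and verifies them. Section \ref{conv} contains the convergence theorems, and Section \ref{concl} concludes. The Appendix constructs the certificate.

\section{Problem setup}\label{setup}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $f\in L^2(\Omega)$. The weak form of \eqref{pde} gives
\begin{equation}\label{loss}
L(\theta)=\tfrac12\|u(\theta)-v\|^2+\text{const}
\end{equation}
in the $H^1(\Omega)$ norm. We therefore work with \eqref{loss} in a Hilbert space $\cH$. Throughout, $u^*$ is a reference network and
\[
\epsilon=\|u^*-v\|.
\]
The reference network need not be a stationary point of $L$.

For shallow networks, let $\sigma(t)=\max(t,0)^k$ with $k\ge3$. This is the range in which the hypothesis $D_\theta^2u\in H^1$ of \cite{HHJ} holds. With $\tilde x=(x,1)$, the trial functions are
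\[
\pi(x)+\sum_{j=1}^n a_js_j\,\sigma(\bar w_j\cdot\tilde x),\qquad a_j\ge0,\quad s_j=\pm1,\quad \bar w_j\in\mathbb S^d,\quad \pi\in P_k .
\]
Here $P_k$ is the space of polynomials of degree at most $k$. It is spanned by $\binom{d+k}{k}$ fixed neurons that are active on all of $\Omega$. We eliminate $\pi$ by minimizing over it. Equivalently, $\cH$ is the orthogonal complement of $P_k$ in $H^1(\Omega)$, $\Pi$ is the projection onto $\cH$, and $v$ is replaced by $\Pi v$.

Since $\sigma(t)+(-1)^k\sigma(-t)=t^k$, the pairs $(s,\bar w)$ and $((-1)^{k+1}s,-\bar w)$ define the same element of $\cH$. Identifying them gives a compact Riemannian manifold $\cW$, locally isometric to $\mathbb S^d$. For $w=[s,\bar w]\in\cW$ put $g(w)=s\,\Pi\sigma(\bar w\cdot\tilde x)$. Then
\begin{equation}\label{net}
u(\theta)=\sum_{j=1}^n a_jg(w_j),\qquad \theta=(a_j,w_j)_{j\le n}\in([0,\infty)\times\cW)^n .
\end{equation}
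In the \emph{conic coordinates} $z_j=\sqrt{a_j}\,\bar w_j$, this reads $u=\sum_js_j\Psi(z_j)$ with $\Psi(z)=|z|^{2-k}\Pi\sigma(z\cdot\tilde x)$.

Every nonzero network has a \emph{reduced form}
\begin{equation}\label{reduced}
u^*=\sum_{i=1}^M a_i^*g(w_i^*),\qquad a_i^*>0,
\end{equation}
in which the hyperplanes $\{\bar w_i^*\cdot\tilde x=0\}$ are distinct and meet $\Omega$. To obtain it, add the neurons that share a hyperplane and drop the terms that vanish in $\cH$. The reduced form is determined by the jumps of the $k$th derivatives of $u^*$. In particular, every representation \eqref{net} of $u^*$ contains each $w_i^*$ among its neurons.

\section{Gauss-Newton methods with alternating step lengths}\label{methods}
Let $A(\theta)=Du(\theta)$. Then
\[
\nabla L=A^*(u-v),\qquad \nabla^2L=J+Q,\qquad J=A^*A,\qquad Q=\langle u-v,D^2u\rangle .
\]
Both $J$ and $\nabla L$ are computable from $f$. If $u$ is of class $C^{2,\alpha}$ with $0<\alpha\le1$, the trapezoidal rule gives
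\begin{equation}\label{trap}
2\big(u(\theta)-u(p)\big)=\big(A(\theta)+A(p)\big)(\theta-p)+O(|\theta-p|^{2+\alpha}).
\end{equation}
When $p$ is a solution and $A(p)(\theta-p)$ is negligible, the linearized equation is thus solved by half of the required correction. This is the reason for step length 2.

Given $q>1$ and $0\le\tau\le\lambda_0<1$ with $\lambda_0>0$, both methods below use the schedule
\begin{equation}\label{sched}
\lambda_l=\max\{\lambda_0^{q^l},\tau\},\qquad\text{so that}\quad \lambda_{l-1}\le\lambda_l^{1/q}.
\end{equation}
They stop at the first index $K$ with $\lambda_K=\tau$. Thus $K=\lceil\log_q(\log\tau/\log\lambda_0)\rceil$, and $K=\infty$ if $\tau=0$.

\subsection{The truncated method}
Let $J_{\ge\lambda}$ be obtained from $J$ by setting the eigenvalues below $\lambda$ to zero. From an initial guess $\theta_{\rm in}\in\R^m$, define
\begin{equation}\label{methodA}
\theta_0=\cG_r(\theta_{\rm in}),\qquad
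\theta_l=\cG_r\Big(\theta_{l-1}-2J_{\ge\lambda_l}(\theta_{l-1})^\dagger\nabla L(\theta_{l-1})\Big).
\end{equation}

\subsection{The constrained method for shallow networks}
Let $\alpha=1/2$ if $k=3$ and $\alpha=1$ if $k\ge4$. For $0<\lambda<1$, define $h$ and $t$ by
\begin{equation}\label{ht}
t=h^\alpha,\qquad \lambda=h^2t^2 .
\end{equation}
For new weights $b_j$ and tangent vectors $\xi_j\in T_{w_j}\cW$, the linearized network is
\[
U(b,\xi)=\sum_j b_j\big(g(w_j)+Dg(w_j)\xi_j\big).
\]
The step solves
\begin{equation}\label{sub}
\min_{b,\xi}\ \frac1{2\lambda}\|U(b,\xi)-v\|^2+\sum_jb_j(1+|\xi_j|^2)
\quad\text{subject to}\quad 0\le b_j\le(1+t)a_j,\quad |\xi_j|\le h .
\end{equation}
This problem is convex in the variables $(b_j,b_j\xi_j)$. Up to a constant, its first term is the Gauss-Newton model $\lambda^{-1}(\nabla L^T\Delta+\frac12\Delta^TJ\Delta)$ at $\Delta=(b_j-a_j,\,b_j\xi_j/a_j)_j$, where neurons with $a_j=0$ are omitted. For any minimizer and $\gamma\in\{1,2\}$, put
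\[
\cT_\lambda^\gamma\theta=\big(b_j,\exp_{w_j}(\gamma\xi_j)\big)_{j\le n}.
\]
Given initial neurons $w_j^{\rm in}$, let $\theta_0$ be the result of one step with $\lambda=\lambda_0$ and $\gamma=1$, with the upper bounds on $b_j$ removed. A minimizer still exists, by coercivity, and the initial outer weights play no role. Then set
\begin{equation}\label{methodB}
\theta_l=\cT^1_{\lambda_l}\cT^2_{\lambda_l}\theta_{l-1}.
\end{equation}
The method uses neither a rank nor the number $M$, and it never merges neurons.

\section{Zeros of $\nabla L$ that are not semiregular}\label{zeros}
We replace semiregularity by one of the following two conditions. The first has the form of a source condition in regularization theory.

\begin{definition}[Radial point]\label{radial}
Let $u:\R^m\to\cH$ be $C^{2,\alpha}$ near $\theta^*$. Put $u^*=u(\theta^*)$, $S=\{\theta:u(\theta)=u^*\}$ and $r=\rank J(\theta^*)\ge1$. We call $\theta^*$ radial if $\rank J=r$ on $S$ near $\theta^*$ and the following holds for some $C$. For every $\theta$ near $\theta^*$ and every nearest point $p\in S$, there is $\omega\in\cH$ with
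\[
\|\omega\|\le C,\qquad |\theta-p-A(\theta)^*\omega|\le C|\theta-p|^{1+\alpha}.
\]
\end{definition}

\begin{definition}[Certified network]\label{cert}
Let $\delta(w)=\min\{1,\min_i\dist(w,w_i^*)\}$. The network \eqref{reduced} is certified with constant $\Lambda$ if:
\begin{enumerate}
\item[(C1)] $\|g\|_{C^{2,\alpha}(\cW;\cH)}\le\Lambda$.
\item[(C2)] $\sum_i(|c_i|+|\zeta_i|)\le\Lambda\big\|\sum_i\big(c_ig(w_i^*)+Dg(w_i^*)\zeta_i\big)\big\|$ for all $c_i\in\R$ and $\zeta_i\in T_{w_i^*}\cW$.
\item[(C3)] There is $\omega\in\cH$ with $\|\omega\|\le\Lambda$ such that $\eta=\langle\omega,g(\cdot)\rangle$ satisfies
\[
\eta(w_i^*)=1,\qquad \nabla^2\eta(w_i^*)=-I,\qquad 1-\eta\ge\delta^2/\Lambda\quad\text{on }\cW .
\]
\end{enumerate}
\end{definition}

The second condition always holds. By the 2-jet of a function we mean its value and its first two derivatives at a point.

\begin{lemma}\label{certlemma}
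Every reduced network \eqref{reduced} is certified. Moreover, the 2-jets of $\langle\omega,g(\cdot)\rangle$ at $w_1^*,\dots,w_M^*$ can be prescribed arbitrarily. In both statements $\omega$ can be chosen so that $\langle\omega,z\rangle=\int_\Omega\varphi z$ for all $z\in H^1(\Omega)$, with $\varphi\in C_c^\infty(\Omega)$.
\end{lemma}

The proof is in the Appendix. We next give two classes of radial points.

\begin{itemize}
\item \textbf{Semiregular zeros.} Suppose that $S$ is a $C^1$ manifold of dimension $m-r$ near $\theta^*$. This holds for every $\epsilon$ if $J$ has constant rank near $\theta^*$. It also holds at a semiregular zero with $\epsilon=0$, since $L$ is then constant on the manifold of zeros and $\nabla^2L(\theta^*)=J(\theta^*)$. From $T_pS\subset\ker J(p)$ and $\rank J(p)\ge r$ we get $T_pS=\ker J(p)$. Hence $\theta-p=A(p)^*\omega$ with $\|\omega\|\le C|\theta-p|$, and $\theta^*$ is radial.

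\item \textbf{Split neurons.} Let $u=\sum_{j\le n}s_j\Psi(z_j,\vartheta)$, where $\Psi$ is positively 2-homogeneous in $z\in\R^{d'+1}$, $d'\ge1$, and of class $C^{2,\alpha}$ for $z\ne0$. The variable $\vartheta$ collects the parameters of any lower layers. At $\theta^*$, let the neurons form groups $I_1,\dots,I_M$. In the group $I_i$, the signs have a common value $s_i^*$ and the $z_j$ are positive multiples of a unit vector $\bar w_i^*$.
\end{itemize}

\begin{lemma}\label{split}
In the setting of split neurons, suppose that the following vectors are linearly independent: the $\Psi(\bar w_i^*,\vartheta^*)$, their distinct first and second partial derivatives along the sphere, and the components of $\partial_\vartheta u(\theta^*)$. Then $\theta^*$ is radial. If $n>M$ and $\epsilon=0$, it is not semiregular.
\end{lemma}

For a splitting of a reduced shallow network, the independence holds by Lemma \ref{certlemma}.

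\begin{proof}
For $j\in I_i$ write $z_j=\sqrt{a_j}\exp_{\bar w_i^*}(x_j)$, and put
\[
\bar a_i=\sum_{I_i}a_j,\qquad \mu_i=\sum_{I_i}a_jx_j,\qquad \Sigma_i=\sum_{I_i}a_jx_jx_j^T .
\]
Let $a_i^*$ be the value of $\bar a_i$ at $\theta^*$. Expand $u$ to first order in $\vartheta$ and to second order in the $x_j$. The independence gives, near $\theta^*$,
\begin{equation}\label{growth}
\|u(\theta)-u^*\|\asymp|\vartheta-\vartheta^*|+\sum_i\big(|\bar a_i-a_i^*|+|\mu_i|+\tr\Sigma_i\big).
\end{equation}
So $S$ is given locally by $\vartheta=\vartheta^*$, $z_j=c_j\bar w_i^*$ and $\sum_{I_i}c_j^2=a_i^*$. At such a point $p$, homogeneity gives
\[
A(p)(\dot z,\dot\vartheta)=\sum_is_i^*D_z\Psi(\bar w_i^*,\vartheta^*)\sum_{I_i}c_j\dot z_j+\partial_\vartheta u(\theta^*)\dot\vartheta .
\]
Hence the range $Y$ of $A(p)^*$ consists of the vectors with $\dot z_j=c_j\zeta_i$ for $j\in I_i$, where $\zeta_i$ and $\dot\vartheta$ are arbitrary. The rank is constant on $S$. The nullity is $(d'+1)(n-M)$, whereas $\dim S=n-M$. This proves the last assertion.

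Let $p\in S$ be nearest to $\theta$ and let $e=\theta-p$. Let $e^\perp$ keep only the part of each $e_j$ orthogonal to $\bar w_i^*$. Since $e\perp T_pS$, we have $e-e^\perp\in Y$. Choose $\omega_0\perp\partial_\vartheta u(\theta^*)$ so that, on the sphere, $s_i^*\langle\omega_0,\Psi(\cdot,\vartheta^*)\rangle$ has value $0$, gradient $0$ and Hessian $I$ at $\bar w_i^*$. Then $\phi=\langle\omega_0,u\rangle$ satisfies $\nabla\phi(p)=0$. The $(z_j,z_j)$ block of $\nabla^2\phi(p)$ is the projection orthogonal to $\bar w_i^*$. The $(z_j,\vartheta)$ block is $c_j$ times a matrix depending only on $i$. Thus $\nabla^2\phi(p)e-e^\perp\in Y$.

It follows that $e=\nabla^2\phi(p)e+A(p)^*\omega_1$ with $\|\omega_1\|\le C|e|$. Since $A(\theta)^*\omega_0=\nabla\phi(\theta)$, we obtain $A(\theta)^*(\omega_0+\omega_1)=e+O(|e|^{1+\alpha})$.
\end{proof}

\section{Convergence analysis}\label{conv}
\subsection{Truncated Gauss-Newton method}
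We first record what \eqref{HHJ} does without semiregularity. The argument is that of \cite{Zeng,HHJ}, with the dependence of the constants made explicit.

\begin{lemma}\label{tail}
Let $A$ be $\beta$-Lipschitz on the ball of radius $1/\beta$ about $\theta^\circ$. Let $A(\theta^\circ)$ have rank $r$, with nonzero singular values in $[1/\beta,\beta]$. There are $c,C>0$, depending only on $\beta$, with the following property. If $|y_0-\theta^\circ|\le c$ and $\varrho=\|u(y_0)-v\|\le c$, then $y_{l+1}=\cG_r(y_l)$ converges, and
\[
|y_1-y_0|\le C\varrho,\qquad |y_{l+2}-y_{l+1}|\le C\varrho\,|y_{l+1}-y_l|,\qquad \|u(y_l)-v\|\le2\varrho .
\]
\end{lemma}
\begin{proof}
On a ball whose radius depends only on $\beta$, Weyl's inequality separates the $r$ leading singular values of $A$ from the others. The projection $F(\theta)$ onto the leading left singular vectors is Lipschitz there, by the contour integral formula for spectral projections of $AA^*$. Put $e_l=u(y_l)-v$ and $d_l=|y_{l+1}-y_l|$. Then
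\[
d_l\le C\|F(y_l)e_l\|,\qquad e_{l+1}=(I-F(y_l))e_l+O(d_l^2).
\]
Since $\|F(y_{l+1})(I-F(y_l))\|\le Cd_l$, we get $d_{l+1}\le C\|e_l\|d_l$ and $\|e_{l+1}\|\le\|e_l\|+Cd_l^2$. For small $c$, induction gives the stated bounds and keeps the iterates in the ball.
\end{proof}

\begin{remark}
In Lemma \ref{split}, let $n>M$ and $\epsilon=0$. Separate the neurons of one group so that $\tr\Sigma_i=\delta^2$ and all other terms on the right of \eqref{growth} vanish. By Lemma \ref{tail}, iteration \eqref{HHJ} then moves a total distance $O(\delta^2)$. For small $\delta$, its limit still has $\tr\Sigma_i\ge\delta^2/2$, and hence an error of order $\delta^2$. So \eqref{HHJ} stalls from starting points arbitrarily close to $\theta^*$.
\end{remark}

\begin{theorem}[Convergence at radial points]\label{thm1}
Let $\theta^*$ be radial and $1<q<1+\alpha/2$. There are $\lambda_*,C>0$ such that, if $\epsilon\le\tau\le\lambda_0\le\lambda_*$ and $|\theta_{\rm in}-\theta^*|^2\le\lambda_0$, then \eqref{methodA} satisfies
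\[
\|u(\theta_l)-v\|+\dist(\theta_l,S)^2\le C\max\{\lambda_0^{q^l},\tau\},\qquad 0\le l\le K .
\]
If $\tau=0$, then $\theta_l$ converges to a point of $S$ with R-order at least $q$.
\end{theorem}
\begin{proof}
We work in a small neighborhood of $\theta^*$, where the $r$th singular value of $A$ is bounded below.

First consider the unit step. Let $p\in S$, $|y-p|\le\delta$ and $\epsilon\le\delta^2$. Then $u(y)-v=A(y)(y-p)+O(\delta^2)$, so
\[
\cG_r(y)-p=(I-P_r)(y-p)+O(\delta^2),
\]
where $P_r$ projects onto the range of $J_r(y)$. Since $\rank A(p)=r$, Weyl's inequality gives $\|A(y)(I-P_r)\|\le C\delta$. Therefore
\begin{equation}\label{unit}
\|u(\cG_r(y))-u^*\|+|\cG_r(y)-p|^2\le C\delta^2 .
\end{equation}

Next consider the doubled step with $\lambda\ge\epsilon$. Put $\delta=\lambda^{1/(2+\alpha)}$ and suppose that
\begin{equation}\label{hypA}
\|u(\theta)-u^*\|+\dist(\theta,S)^2\le\delta^2 .
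\end{equation}
Let $p\in S$ be nearest to $\theta$, and put $e=\theta-p$ and $e_1=A(p)^\dagger A(p)e$. Taylor's formula gives $\|A(p)e\|\le C\delta^2$. Hence $|e_1|\le C\delta^2$ and $A(p)e=A(\theta)e_1+O(\delta^3)$. By \eqref{trap},
\[
2(u(\theta)-v)=A(\theta)(e+e_1)+O(\lambda).
\]
Let $P$ project onto the range of $J_{\ge\lambda}(\theta)$. Since $\|J_{\ge\lambda}^\dagger A^*\|\le\lambda^{-1/2}$, the point $y=\theta-2J_{\ge\lambda}^\dagger\nabla L(\theta)$ satisfies
\[
y-p=(I-P)e-Pe_1+O(\sqrt\lambda).
\]
Also $\|(I-P)A(\theta)^*\|\le\sqrt\lambda$, so Definition \ref{radial} gives $|(I-P)e|\le C(\sqrt\lambda+\delta^{1+\alpha})\le C\sqrt\lambda$. Thus $|y-p|\le C\sqrt\lambda$. By \eqref{unit}, the left side of \eqref{hypA} at $\cG_r(y)$ is at most $C_0\lambda$, for a fixed $C_0$.

By \eqref{unit}, the same bound holds at $\theta_0$ with $\lambda=\lambda_0$. Since $1/q>2/(2+\alpha)$, we have $C_0\lambda_{l-1}\le\lambda_l^{2/(2+\alpha)}$ for small $\lambda_*$. So \eqref{hypA} holds at the start of every cycle. The $l$th cycle moves the iterate by $O(\sqrt{\lambda_{l-1}})$, and these lengths sum to $O(\sqrt{\lambda_0})$. The iterates therefore stay in the neighborhood, and for $\tau=0$ they converge at the stated rate.
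\end{proof}

\subsection{Constrained Gauss-Newton method}
Let $u^*$ be certified with constant $\Lambda$. In the lemmas below, constants depend only on $\cW$, $\alpha$, $\Lambda$ and $(a_i^*,w_i^*)_{i\le M}$. They never depend on $n$.

In normal coordinates $x$ centered at $w_i^*$, conditions (C1) and (C3) give
\begin{equation}\label{coords}
\eta=1-\tfrac12|x|^2+O(|x|^{2+\alpha}),\qquad \nabla\eta=-x+O(|x|^{1+\alpha}).
\end{equation}
In these coordinates $\exp_x\xi=x+\xi+O(|\xi|^2)$. Define
\[
\kappa=1-\eta-\tfrac14|\nabla\eta|^2,\qquad
\psi(w,\xi)=1+|\xi|^2-\eta(w)-\nabla\eta(w)\cdot\xi=\kappa(w)+\big|\xi-\tfrac12\nabla\eta(w)\big|^2 .
\]
Fix $\rho\in(0,1)$ so small that the balls $B(w_i^*,2\rho)$ are disjoint normal neighborhoods and
\begin{equation}\label{kappa}
\delta^2/8\le\kappa\le\delta^2\quad\text{on }B_i=B(w_i^*,\rho).
\end{equation}
Outside the $B_i$ we have $1-\eta\ge\rho^2/\Lambda$. Hence, for small $h$ and all $w\in\cW$,
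\begin{equation}\label{psi}
c\big(\delta(w)^2+|\xi|^2\big)\le\psi(w,\xi)\le C\big(\delta(w)^2+|\xi|^2\big)\qquad\text{if }|\xi|\le h .
\end{equation}

For a network $\theta$, let $I_i=\{j:w_j\in B_i\}$, and let $I_0$ contain the remaining indices. Write $\delta_j=\delta(w_j)$ and $\kappa_j=\kappa(w_j)$, and let $x_j$ be the coordinate of $w_j$ when $j\in I_i$. Put
\[
\cD=\sum_ja_j\delta_j^2,\qquad \bar a_i=\sum_{I_i}a_j,\qquad \mu_i=\sum_{I_i}a_jx_j,\qquad
\cE=\cD+\sum_{i=1}^M\big(|\bar a_i-a_i^*|+|\mu_i|\big).
\]
Taylor's formula gives $u(\theta)-u^*=\sum_i\big((\bar a_i-a_i^*)g(w_i^*)+Dg(w_i^*)\mu_i\big)+O(\cD)$. With (C2), this yields
\begin{equation}\label{moments}
\|u(\theta)-u^*\|\le C\cE(\theta),\qquad \cE(\theta)\le C\big(\|u(\theta)-u^*\|+\cD(\theta)\big).
\end{equation}

\begin{lemma}\label{compare}
Let $\lambda\ge\epsilon$ be small, and let $(b,\xi)$ solve \eqref{sub}, with or without the upper bounds on $b$. Let $(\hat b,\hat\xi)$ be feasible, with $\|U(\hat b,\hat\xi)-u^*\|\le\Gamma\lambda$. Put $X=\sum_j\hat b_j\psi(w_j,\hat\xi_j)$. Then
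\begin{align}
\sum_jb_j\psi(w_j,\xi_j)&\le X+C_\Gamma\lambda,\label{sharp}\\
\sum_jb_j(\delta_j^2+|\xi_j|^2)+\cE(\cT^1_\lambda\theta)&\le C_\Gamma(X+\lambda).\label{rough}
\end{align}
\end{lemma}
\begin{proof}
We have $\sum_jb_j(1+|\xi_j|^2)=\sum_jb_j\psi(w_j,\xi_j)+\langle\omega,U\rangle$. Up to a constant, the objective in \eqref{sub} therefore equals
\[
\frac1{2\lambda}\|U-v+\lambda\omega\|^2+\sum_jb_j\psi(w_j,\xi_j).
\]
Both terms are nonnegative, and their sum at $(\hat b,\hat\xi)$ is at most $X+C_\Gamma\lambda$. This proves \eqref{sharp} and gives $\|U(b,\xi)-u^*\|\le C_\Gamma(X+\lambda)$. Moreover,
\[
\|u(\cT^1_\lambda\theta)-U(b,\xi)\|\le C\sum_jb_j|\xi_j|^2,\qquad \cD(\cT^1_\lambda\theta)\le2\sum_jb_j(\delta_j^2+|\xi_j|^2).
\]
Now \eqref{rough} follows from \eqref{psi} and \eqref{moments}.
\end{proof}

The coefficient of $X$ in \eqref{sharp} is exactly one. This allows the leading terms to cancel in the next proof.

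\begin{lemma}\label{key}
Let $c_*=\min\{1,\min_ia_i^*/20\}$. For every $\Gamma\ge1$ there are $C_\Gamma,\lambda_\Gamma>0$ with the following property. If $\epsilon\le\lambda\le\lambda_\Gamma$ and $\theta$ satisfies
\begin{equation}\label{H}
\cD\le c_*h^2t,\qquad |\bar a_i-a_i^*|\le c_*t,\qquad |\mu_i|^2\le\Gamma\lambda\qquad(1\le i\le M),
\end{equation}
then
\[
\cE(\cT^1_\lambda\theta)\le C_\Gamma(\cD+\lambda),\qquad
|\bar a_i(\cT^2_\lambda\theta)-a_i^*|\le C_\Gamma(\cD+\lambda),\qquad
\cD(\cT^2_\lambda\theta)\le C_\Gamma\lambda .
\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on $\Gamma$. By \eqref{ht} and \eqref{H},
\begin{equation}\label{scales}
h^2\cD\le t\cD\le\lambda .
\end{equation}

\emph{Step 1: comparison weights.} The neurons with $\delta_j>h/3$ have total weight at most $9c_*t$. So the neurons of $I_i$ with $\delta_j\le h/3$ have total weight at least $a_i^*(1-t/2)$. Their capacities $(1+t)a_j$ sum to at least $a_i^*$, and they have $\kappa_j\le h^2/9$.

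Fill the capacities in $I_i$ in increasing order of $\kappa_j$, until the total is $a_i^*$. This gives weights $\hat b_j$ and a threshold $\kappa_i^*\in[0,h^2/9]$ with
\begin{equation}\label{fill}
\sum_{I_i}\hat b_j=a_i^*,\qquad \hat b_j=(1+t)a_j\ \text{ if }\kappa_j<\kappa_i^*,\qquad \hat b_j=0\ \text{ if }\kappa_j>\kappa_i^* .
\end{equation}
Put $\hat b_j=0$ on $I_0$. By \eqref{kappa}, $\hat b_j>0$ implies $\delta_j\le h$. We also have
\[
|\hat b_j-a_j|\le a_j,\qquad \sum_{I_i}|\hat b_j-a_j|\le2t\bar a_i+|\bar a_i-a_i^*|\le Ct .
\]
By the Cauchy-Schwarz inequality, the barycenter $\bar x_i=(a_i^*)^{-1}\sum_{I_i}\hat b_jx_j$ satisfies
\begin{equation}\label{bary}
|\bar x_i|^2\le C(|\mu_i|^2+t\cD)\le C\lambda .
\end{equation}

\emph{Step 2: comparison velocities.} If $j\in I_i$ and $\hat b_j>0$, put $\hat\xi_j=-\frac12(x_j+\bar x_i)$ in normal coordinates. Otherwise put $\hat\xi_j=0$. Then $|\hat\xi_j|\le h/2+Cht\le h$ for small $\lambda$, so $(\hat b,\hat\xi)$ is feasible. In these coordinates, the trapezoidal rule and Taylor's formula give
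\begin{align*}
g(x)-\tfrac12Dg(x)x&=g(0)+\tfrac12Dg(0)x+O(|x|^{2+\alpha}),\\
Dg(x)\bar x_i&=Dg(0)\bar x_i+D^2g(0)[x,\bar x_i]+O(|x|^{1+\alpha}|\bar x_i|).
\end{align*}
When we sum with the weights $\hat b_j$, the terms containing $Dg(0)$ cancel:
\[
\sum_{I_i}\hat b_j\big(g(x_j)+Dg(x_j)\hat\xi_j\big)=a_i^*g(0)-\tfrac12a_i^*D^2g(0)[\bar x_i,\bar x_i]+O\big(h^\alpha(\cD+|\bar x_i|^2)\big).
\]
By \eqref{scales} and \eqref{bary}, $\|U(\hat b,\hat\xi)-u^*\|\le C\lambda$. By \eqref{coords}, $\hat\xi_j-\frac12\nabla\eta(w_j)=O(|\bar x_i|+\delta_j^{1+\alpha})$ when $\hat b_j>0$. Hence
\begin{equation}\label{X}
X\le\sum_j\hat b_j\kappa_j+C\lambda\le2\cD+C\lambda .
\end{equation}
The first assertion now follows from \eqref{rough}.

Take $\lambda$ so small that $2h<\rho/2$. Then a neuron with $\delta_j<\rho/2$ lies in the same ball $B_i$ for $\theta$, $\cT^1_\lambda\theta$ and $\cT^2_\lambda\theta$. The other neurons have total new weight $O(\cD)$, because $b_j\le2a_j$. So the first assertion implies the second, and also
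\begin{equation}\label{mass}
\Big|\sum_{I_i}b_j-a_i^*\Big|\le C(\cD+\lambda).
\end{equation}

\emph{Step 3: cancellation.} By \eqref{fill} and the bound $b_j\le(1+t)a_j$, every $j\in I_i$ satisfies
\[
(b_j-\hat b_j)(\kappa_j-\kappa_i^*)\ge b_j(\kappa_j-\kappa_i^*)_+ .
\]
By \eqref{scales} and \eqref{mass}, $\kappa_i^*\big|\sum_{I_i}(b_j-\hat b_j)\big|\le C\lambda$. Therefore
\[
\sum_{I_i}(b_j-\hat b_j)\kappa_j\ge\sum_{I_i}b_j(\kappa_j-\kappa_i^*)_+-C\lambda .
\]
Combining this with \eqref{sharp} and the first inequality in \eqref{X}, we obtain
\begin{equation}\label{half}
\sum_{I_0}b_j\psi(w_j,\xi_j)+\sum_{i=1}^M\sum_{I_i}b_j\Big(\big|\xi_j-\tfrac12\nabla\eta(w_j)\big|^2+(\kappa_j-\kappa_i^*)_+\Big)\le C\lambda .
\end{equation}

\emph{Step 4: the doubled step.} Let $\delta_j^+=\delta(\exp_{w_j}(2\xi_j))$. On $I_0$ we have $\delta_j^+\le1$ and $\psi\ge c\rho^2$, so these neurons contribute $O(\lambda)$ to $\cD(\cT^2_\lambda\theta)$. For $j\in I_i$, the new coordinate is $x_j+2\xi_j+O(|\xi_j|^2)$. By \eqref{coords},
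\[
(\delta_j^+)^2\le C\Big(\big|\xi_j-\tfrac12\nabla\eta(w_j)\big|^2+h^2|\xi_j|^2+\delta_j^{2+2\alpha}\Big).
\]
Sum with the weights $b_j$. The first term contributes $O(\lambda)$ by \eqref{half}. So does the second, by \eqref{rough}, \eqref{X} and \eqref{scales}. For the third term there are two cases. If $\delta_j\le2h$, then $\delta_j^{2+2\alpha}\le16\lambda$, and the total weight is bounded. If $\delta_j>2h$, then $\kappa_j-\kappa_i^*\ge\delta_j^2/8-\delta_j^2/36$, and \eqref{half} applies again. This proves the third assertion.
\end{proof}

\begin{theorem}[Convergence uniformly in the width]\label{thm2}
Let $u^*$ be any nonzero shallow ReLU$^k$ network, with reduced form \eqref{reduced}. Let $1<q<6/5$ if $k=3$, and $1<q<4/3$ if $k\ge4$. There are $\lambda_*,C>0$, depending only on $u^*$, $\Omega$, $k$ and $q$, with the following property. Let $\epsilon\le\tau\le\lambda_0\le\lambda_*$, let $n$ be arbitrary, and suppose that
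\begin{equation}\label{cover}
\max_{i\le M}\ \min_{j\le n}\ \dist(w_j^{\rm in},w_i^*)\le\sqrt{\lambda_0}.
\end{equation}
Then the iterates \eqref{methodB} satisfy
\begin{equation}\label{rate}
\|u(\theta_l)-v\|+\cE(\theta_l)\le C\max\{\lambda_0^{q^l},\tau\},\qquad 0\le l\le K .
\end{equation}
If $\tau=0$, the parameters converge to a global minimizer of $L$.

Condition \eqref{cover} holds near every parameter that represents $u^*$. For independent uniformly distributed $w_j^{\rm in}$, it holds with probability at least $1-M\exp(-c_dn\lambda_0^{d/2})$, where $c_d>0$ depends only on $d$.
\end{theorem}
\begin{proof}
By Lemma \ref{certlemma}, $u^*$ is certified. For the starting step, choose for each $i$ an index $j$ with $\dist(w_j^{\rm in},w_i^*)\le\sqrt{\lambda_0}\le h$. These indices are distinct for small $\lambda_*$. Put $\hat b_j=a_i^*$ and $\hat\xi_j=\exp_{w_j^{\rm in}}^{-1}(w_i^*)$, and give all other neurons weight zero. Then $\|U(\hat b,\hat\xi)-u^*\|+X\le C\lambda_0$. Lemma \ref{compare} gives $\cE(\theta_0)\le C\lambda_0$.

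Next we show that there is $C_0$ such that, for small $\lambda\ge\epsilon$,
\begin{equation}\label{cycle}
\cE(\theta)\le c_*h^2t\quad\Longrightarrow\quad\cE(\cT^1_\lambda\cT^2_\lambda\theta)\le C_0\lambda .
\end{equation}
The hypothesis implies \eqref{H} with $\Gamma=1$. Let $C_1$ be the corresponding constant in Lemma \ref{key}. At $\theta'=\cT^2_\lambda\theta$ we then have
\[
\cD\le C_1\lambda=(C_1t)h^2t,\qquad |\bar a_i-a_i^*|\le(2C_1h^2)t,\qquad |\mu_i|^2\le\bar a_i\cD\le2a_i^*C_1\lambda .
\]
For small $\lambda$, the point $\theta'$ therefore satisfies \eqref{H} with the fixed value $\Gamma=\max\{1,2C_1\max_ia_i^*\}$. A second application of Lemma \ref{key} proves \eqref{cycle}.

Enlarge $C_0$ so that $\cE(\theta_0)\le C_0\lambda_0$. We have $h^2t=\lambda^{(2+\alpha)/(2+2\alpha)}$ and $q<(2+2\alpha)/(2+\alpha)$. By \eqref{sched}, for small $\lambda_*$,
\[
C_0\lambda_{l-1}\le C_0\lambda_l^{1/q}\le c_*\lambda_l^{(2+\alpha)/(2+2\alpha)} .
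\]
Induction with \eqref{cycle} gives $\cE(\theta_l)\le C_0\lambda_l$, and \eqref{moments} gives \eqref{rate}.

Let $\tau=0$, and let $h_l,t_l$ correspond to $\lambda_l$. In the $l$th cycle, each $w_j$ moves by at most $3h_l$ and each $a_j\ge0$ grows by a factor of at most $(1+t_l)^2$. Since $\sum_l(h_l+t_l)<\infty$, all parameters converge. By \eqref{rate}, the limit represents $v$.

Finally, every representation of $u^*$ contains each $w_i^*$, as noted in Section \ref{setup}. A ball of radius $\sqrt{\lambda_0}$ in $\cW$ has probability at least $c_d\lambda_0^{d/2}$, and a union bound completes the proof.
\end{proof}

We now return to iteration \eqref{HHJ}. Part (b) below uses merging, as in \cite{HW25}. It can be applied at any stage, at the price of discarding the surplus neurons.

\begin{corollary}\label{cor}
For sufficiently small $\lambda_*$, the following hold. In the setting of Theorem \ref{thm2}, we use conic coordinates and $r=M(d+1)$, and the constants do not depend on $n$.
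\begin{enumerate}
\item[(a)] Let $\tau>0$. Started from $\theta_K$ in Theorem \ref{thm1} or Theorem \ref{thm2}, iteration \eqref{HHJ} converges linearly with coefficient $C\tau$, and its error stays below $C\tau$.
\item[(b)] Any iterate $\theta_l$ of Theorem \ref{thm2} can be merged into $M$ neurons without knowledge of $u^*$. From the merged network, \eqref{HHJ} converges to a zero of $\nabla L$ with error at most $\epsilon$ and asymptotic coefficient at most $C\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) For Theorem \ref{thm1}, apply Lemma \ref{tail} at $\theta^*$. For Theorem \ref{thm2}, note that $D\Psi$ is globally Lipschitz, by homogeneity. The Cauchy-Schwarz inequality shows that $A$ is Lipschitz with a constant independent of $n$. For $j\in I_i$, choose the representative $\bar w_j$ near $\bar w_i^*$ and put $z_j^\circ=(a_ja_i^*/\bar a_i)^{1/2}\bar w_i^*$. Put $z_j^\circ=0$ on $I_0$. Then $|z-z^\circ|^2\le C\cE(\theta_K)\le C\tau$, and
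\[
A(z^\circ)A(z^\circ)^*=\sum_ia_i^*D\Psi(\bar w_i^*)D\Psi(\bar w_i^*)^* .
\]
This operator does not depend on $n$, and it has rank $M(d+1)$ by (C2). So Lemma \ref{tail} applies.

(b) Let $h,t$ correspond to $\lambda_l$. Since $\cD\le Ch^2t^2$, the neurons with $\delta_j>h/2$ have total weight at most $Ct^2<t$. Call a neuron heavy if the total weight within distance $h$ of it is at least $t$. Every neuron with $\delta_j\le h/2$ is heavy, and every heavy neuron has $\delta_j\le3h/2$. Hence a maximal $4h$-separated set of heavy neurons has exactly one member near each $w_i^*$. Give each member the total weight within distance $2h$ of it.

The result is within $O(h)$ of the parameter of \eqref{reduced}. On a fixed small ball about that parameter, $J$ has full rank and $J+Q$ is positive definite. By Lemma \ref{tail}, the iterates converge to a zero of $\nabla L$ in this ball. That zero minimizes $L$ on the ball, so its error is at most $\epsilon$. Restarting Lemma \ref{tail} at late iterates gives the asymptotic coefficient.
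\end{proof}

\subsection{Random Gauss-Newton method}
Let $\nu$ be the sum of the volume measure on $\Omega$ and the surface measure on $\partial\Omega$, normalized to a probability measure. Put $\cR z=-\Delta z+z$ in $\Omega$ and $\cR z=\partial_nz$ on $\partial\Omega$. In each subproblem \eqref{sub}, draw independent points $x^{(1)},\dots,x^{(N)}$ from $\nu$ and replace $\|U-v\|^2$ by
\begin{equation}\label{sampled}
\min_{\pi\in P_k}\ \frac1N\sum_{i=1}^N\big|\cR(U+\pi-v)(x^{(i)})\big|^2 .
\end{equation}
This is the collocation form of \cite[Section 3.1]{HHJ}, and it uses only values of $f$.

Give $\R^N$ the mean inner product $\langle\cdot,\cdot\rangle_N$, and identify functions with their sampled values. Let $\Pi_N$ project onto the orthogonal complement $\cH_N$ of $\cR P_k$. The sampled subproblem is then \eqref{sub} in $\cH_N$, with $g_N=\Pi_N\cR g$ and target $\Pi_N\cR v$.

\begin{lemma}\label{samplelemma}
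Let $k\ge5$. There are $\Lambda,C,c>0$, independent of $N$, such that \eqref{reduced} is certified for $g_N$ with constant $\Lambda$, with probability at least $1-Ce^{-cN}$.
\end{lemma}
\begin{proof}
For $k\ge5$, the functions $w\mapsto\cR g(w)(x)$ are bounded in $C^{2,1}(\cW)$, uniformly in $x$. This gives (C1).

Let $\omega_0$ be the certificate from Lemma \ref{certlemma}. By the same lemma, choose $\omega_1,\dots,\omega_R$ so that the 2-jets at $w_1^*,\dots,w_M^*$ of the functions $\eta_\iota=\langle\omega_\iota,g\rangle$, $1\le\iota\le R$, form a basis of the space of jets. Each $\omega_\iota$ solves \eqref{pde} with a bounded right-hand side. By the weak maximum principle, it is bounded, and so is its trace. Green's formula gives
\[
\langle\omega_\iota,z\rangle=\int\tilde\omega_\iota\,\cR z\,d\nu\qquad\text{for }z\in C^2(\bar\Omega),
\]
where $\tilde\omega_\iota=(|\Omega|+|\partial\Omega|)\omega_\iota$. In particular, $\tilde\omega_\iota\perp\cR P_k$ in $L^2(\nu)$. For $0\le\iota\le R$, put
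\[
\eta_{\iota,N}=\langle\Pi_N\tilde\omega_\iota,g_N\rangle_N=\langle\tilde\omega_\iota,\cR g\rangle_N-\langle(I-\Pi_N)\tilde\omega_\iota,\cR g\rangle_N .
\]

Fix a small $\gamma>0$. Apply Hoeffding's inequality to the first term and its first two derivatives on a finite $\gamma$-net of $\cW$. Apply it also to the Gram matrix of an $L^2(\nu)$-orthonormal basis of $\cR P_k$, and to the products of this basis with the $\tilde\omega_\iota$. With probability at least $1-Ce^{-cN}$, we obtain $\|(I-\Pi_N)\tilde\omega_\iota\|_N=O(\gamma)$ and $\|\eta_{\iota,N}-\eta_\iota\|_{C^2}=O(\gamma)$ for all $\iota$.

For small $\gamma$, the jets of $\eta_{1,N},\dots,\eta_{R,N}$ still form a uniformly conditioned basis. This gives (C2) by duality. Add to $\eta_{0,N}$ a combination of these functions, with coefficients $O(\gamma)$, that restores the 2-jets of $\eta_0$. The result differs from $\eta_0$ by a function with $C^2$ norm $O(\gamma)$ and vanishing 1-jets at the $w_i^*$. The difference is therefore $O(\gamma\delta^2)$, and (C3) holds once $\gamma$ is small.
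\end{proof}

\begin{theorem}[Convergence with random sampling]\label{thm3}
Let $k\ge5$ and $\tau>0$. In Theorem \ref{thm2}, replace the condition $\epsilon\le\tau$ by
\[
\min_{\pi\in P_k}\|\cR(u^*+\pi-v)\|_{L^\infty(\nu)}\le\tau .
\]
Then the method based on \eqref{sampled} satisfies \eqref{rate}, in the norm of $\cH$, with probability at least $1-C(2K+1)e^{-cN}$. If one sample is reused in all steps, the probability is at least $1-Ce^{-cN}$. The constants, including $\lambda_*$, do not depend on $n$, $N$ or $\tau$.
\end{theorem}
\begin{proof}
There are $2K+1$ subproblems. By Lemma \ref{samplelemma} and a union bound, all of them are certified with the same $\Lambda$, with the stated probability. In each of them the error of $u^*$ is at most $\tau$, almost surely. The radius $\rho$ can be chosen in terms of $\Lambda$, so $\cE$ and condition \eqref{H} do not depend on the sample. Lemmas \ref{compare} and \ref{key} thus apply to each step separately, and the proof of Theorem \ref{thm2} gives $\cE(\theta_l)\le C\lambda_l$. The energy estimate for \eqref{pde} gives $\epsilon\le C\tau$. The first inequality in \eqref{moments}, used in $\cH$, completes the proof.
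\end{proof}

\section{Conclusions}\label{concl}
Fast convergence of Gauss-Newton methods does not require a semiregular zero. A unit step corrects the weight and the barycenter of a group of neurons, and a doubled step contracts the group. For shallow ReLU$^k$ networks, the two steps reach an error $O(\tau)$ after $O(\log\log(1/\tau))$ convex solves, uniformly in the width, and a sufficiently wide random initialization is enough.

The results have limits. The solution must be close to the reference network relative to constants that we have not estimated. Our bound on the width for random initialization is exponential in $d$, and a constrained step costs more than a linear solve. For deep networks we have only the local Theorem \ref{thm1}, under the independence condition of Lemma \ref{split}. We report no numerical experiments. It remains to decide whether linear solves alone give a superlinear rate uniformly in the width, and whether redundancy in the inner layers can be treated in the same way.

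\section*{Appendix}
We prove Lemma \ref{certlemma}. The proof uses the known relation between ridge splines and the Radon transform \cite{OWSS,PN}. It also uses the following estimate, valid for any bounded set $G$ in a Euclidean space:
\begin{equation}\tag{A.1}\label{slab}
\big|\{x\in G:|y\cdot(x,1)|\le s\}\big|\le C_G\,s/|y| .
\end{equation}
To see this, normalize $|y|=1$. Either the affine function is bounded away from zero on $G$, or its gradient is bounded below and the set lies in a slab of width $O(s)$.

\begin{proof}[Proof of Lemma \ref{certlemma}]
\emph{Smoothness.} The second $\bar w$-derivatives of $\sigma(\bar w\cdot\tilde x)$ and of its $x$-gradient are sums of polynomials times $(\bar w\cdot\tilde x)_+^{e}$, with $e\ge k-3$. For $e\ge1$, these are Lipschitz in $\bar w$. For $e=0$, the factor is the indicator of a half-space. By \eqref{slab}, it is $\frac12$-H\"older as a map from a neighborhood of $\mathbb S^d$ into $L^2(\Omega)$. This proves (C1).

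\emph{Local test functions.} For each $i$, choose a closed ball $G_i\subset\Omega$ that is centered on the $i$th hyperplane and misses the others. Fix $i$ and write $w_i^*=[s_i^*,\bar w_i^*]$. Take Cartesian coordinates $(x',x_d)$ centered at the center of $G_i$, in which $\bar w_i^*\cdot\tilde x$ is a positive multiple of $x_d$. Put $X=(x',1)\in\R^d$. For $d=1$, integration in $x'$ is omitted below.

Every $w\in\cW$ whose affine function depends on $x_d$ has a unique representative $(s,\bar w)$ with
\[
\bar w\cdot\tilde x=\beta(y)(x_d-y\cdot X),\qquad y\in\R^d .
\]
Here $\beta$ is smooth and $0<\beta\le1$. The variable $y$ is a chart, and $w_i^*$ corresponds to $y=0$, $s=s_i^*$. For $\chi\in C_c^\infty(\Omega)$ supported in $G_i$, the functional
\[
z\mapsto\frac{(-1)^{k+1}}{k!}\int_\Omega z\,\partial_d^{k+1}\chi\,dx
\]
annihilates $P_k$, so it is represented by some $\omega_i\in\cH$. Integration by parts shows that $\eta_i=\langle\omega_i,g\rangle$ is given by
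\[
\eta_i(w)=s\,\beta(y)^k\int\chi(x',y\cdot X)\,dx' .
\]
Moreover, $\eta_i(w)=0$ if the affine function does not depend on $x_d$, or if its hyperplane misses $G_i$. In particular, $\eta_i$ vanishes near $w_{i'}^*$ for $i'\ne i$.

\emph{Prescribed jets.} Fix a smooth $\chi_0(x')\ge0$ with small support and integral one. Let $T=T_0+T_1+T_2$ be a polynomial in $y$, with $T_e$ homogeneous of degree $e$. The monomials of degree $e$ in $X$ are distinct monomials in $x'$, so they are linearly independent in $L^2(\chi_0\,dx')$. Hence there are polynomials $E_e(x')$, with $E_0=T_0$, such that
\[
\int\chi_0E_e\,(y\cdot X)^e\,dx'=T_e(y),\qquad e=0,1,2 .
\]
Let $E(x',x_d)=E_0+E_1x_d+E_2x_d^2$. Let $0\le\phi\le1$ be smooth, supported in $[-1,1]$ and equal to one near zero. For small $\varrho>0$, take $\chi=s_i^*\chi_0E\,\phi(x_d/\varrho)$. Then
\begin{equation}\tag{A.2}\label{eta}
\eta_i(w)=ss_i^*\,\beta(y)^k\int\chi_0(x')\,E(x',y\cdot X)\,\phi(y\cdot X/\varrho)\,dx' .
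\end{equation}
Near $w_i^*$ this equals $\beta^kT$, whose 2-jet is arbitrary. Summing over $i$ prescribes all the jets at once. This also proves the linear independence required for (C2).

\emph{The certificate.} Let $T$ be the second-order Taylor polynomial of $\beta^{-k}(1-\frac12\delta^2)$ at $w_i^*$. Then $\beta^kT=1-\frac12\delta^2+O(|y|^3)$ and $T_0>0$. Choose $y_0>0$, independent of $\varrho$, so that the following hold for $|y|\le y_0$:
\begin{itemize}
\item $\beta^kT<1$ unless $y=0$;
\item $E(x',y\cdot X)\ge0$ on the support of $\chi_0$;
\item the hyperplane $x_d=y\cdot X$ misses $G_{i'}$ for all $i'\ne i$.
\end{itemize}
Let $N_i\subset\cW$ be the set where $|y|\le y_0$, with either sign $s$. Put $\eta=\sum_i\eta_i$.

On $N_i$ we have $\eta=\eta_i$, and \eqref{eta} gives $0\le ss_i^*\eta_i\le\beta^kT$. So $\eta<1$ on $N_i\setminus\{w_i^*\}$. Outside $N_i$, \eqref{slab} and \eqref{eta} give $|\eta_i|\le C\varrho/y_0$. This is at most $1/(2M)$ for small $\varrho$, so $\eta\le1/2$ outside $\bigcup_iN_i$.

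Thus $\eta<1$ except at the $w_i^*$, where $\eta=1$ and $\nabla^2\eta=-I$. Since $\cW$ is compact, (C3) follows.
\end{proof}

\end{document}
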